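# Gaussian Kernel Sums Below the 1/ε Barrier in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, the best known worst-case methods for evaluating a Gaussian kernel density estimate to additive error $\epsilon$ spend time at least of order $1/\epsilon$ per query. At the accuracy needed for linear algebra with an $n\times n$ kernel matrix, this is no better than writing the matrix down. We show that the barrier can be broken when queries are answered together. For arbitrary points in $\mathbb R^d$, signed weights and bandwidth, our amortized cost per point is $\tilde O(d\,\epsilon^{-0.915})$, and the exponent tends to $2/3$ for large batches. The method writes the kernel as a part that is summed exactly plus products of two small residuals. The products are summed by recovering their largest terms and subsampling the rest. As consequences, with no assumption on the data, we approximate Gaussian kernel matrix–vector products in time $\tilde O(dn^{1.87})$. We also solve kernel ridge regression with constant regularization, to constant relative error, in time $\tilde O(dn^{1.96})$.

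## 1 INTRODUCTION

Gaussian kernel sums are a basic operation in density estimation, kernel machines and Gaussian processes. Given data points $p_1,\dots,p_n\in\mathbb R^d$ and weights $w\in\mathbb R^n$, the task is to approximate
$$f(q)=\sum_{i=1}^n w_i\,e^{-\|p_i-q\|^2/2}$$
to within $\epsilon\|w\|_1$ at each of $N$ query points.

In low dimension, the fast Gauss transform has cost polylogarithmic in $1/\epsilon$, but its cost is exponential in $d$ (Greengard & Strain, 1991). In high dimension, random sampling needs about $1/\epsilon^2$ kernel evaluations per query. Discrepancy theory lowers the dependence to $1/\epsilon$, which is optimal for coresets (Phillips & Tai, 2020). To our knowledge, no method with polynomial dependence on $d$ has achieved an exponent below one, even amortized over many queries.

The exponent one is a natural threshold. Approximating a kernel matrix–vector product $Kw$ to Euclidean error $\eta\|w\|_2$ corresponds to $\epsilon=\eta/n$. A cost of $1/\epsilon$ per query is then quadratic in total, while any smaller exponent is subquadratic. Indyk et al. (2025) obtain a subquadratic algorithm for this product by assuming that the entries of $K$ sum to $O(n)$. Whether one exists for every Gaussian kernel matrix has remained open.

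In this work, we answer both questions positively. Our results are the following.

- We evaluate Gaussian kernel sums in total time $\tilde O(d(n+N)\epsilon^{-0.915})$. For every $\gamma>0$, the exponent improves to $2/3+\gamma$ once $n+N$ exceeds a polynomial in $1/\epsilon$.
- We extend these bounds to the exponential, Matérn and rational quadratic kernels.
- We compute $Kw$ to error $\eta\|w\|_2$ in time $\tilde O(d(n/\eta)^{1.87})$ for every Gaussian kernel matrix and every $w$.
- We solve $(K+\sigma I)\alpha=b$ to any fixed relative error, for any fixed $\sigma>0$, in time $\tilde O(dn^{1.96})$. No decay of the spectrum is assumed.

## 2 BACKGROUND

### 2.1 KERNEL SUMS

We write $K(p,q)=e^{-\|p-q\|^2/2}$. Other bandwidths are obtained by rescaling the points. Unmarked norms are Euclidean for vectors and spectral for matrices.

We count operations on real numbers. Arithmetic, comparisons, square roots, logarithms, exponentials, rounding to a grid, and uniform or Gaussian draws have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $n$, $N$, $d$, the inverse accuracy and the inverse failure probability.

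**Assumption:** The queries are available as one batch. Nothing is assumed about the geometry of the points or the signs of the weights.

### 2.2 FAST MATRIX MULTIPLICATION

Batching helps because one matrix can be applied to many vectors at a reduced cost per vector.

**Definition 2.1 (Admissible pair).** Constants $\kappa,\tau\ge1$ are *admissible* if a matrix product whose three dimensions are $s$, $s$ and $\lceil s^\kappa\rceil$, in any order, can be computed in $O(s^{\kappa+\tau})$ operations.

**Theorem 2.1.** *The pairs $(1,\,1.372)$ and $(1.5,\,1.3)$ are admissible. For every $\gamma>0$ there is a $\kappa$ such that $(\kappa,1+\gamma)$ is admissible.*

*Proof.* The matrix multiplication exponent $\omega(\cdot,\cdot,\cdot)$ is symmetric in its arguments. We have $\omega(1,1,1)<2.372$ (Duan et al., 2023), $\omega(1,1,1.5)<2.8$ (Le Gall & Urrutia, 2018), and $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$ (Lotti & Romani, 1983). ∎

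By padding or splitting into blocks, a product with dimensions $s,s,m$ costs
$$O\big((m+s^\kappa)s^\tau\big).\tag{1}$$

### 2.3 COVARIANCE SAMPLING

The next fact is standard in the analysis of the Nyström method (Bach, 2013; Musco & Musco, 2017).

**Lemma 2.1.** *Let $z$ be a random vector in the unit ball of $\mathbb R^D$, let $\Sigma=\mathbb E\,zz^\top$, and let $\lambda>0$. Let the $s$ columns of $Y$ be independent copies of $z/\sqrt s$. With probability at least $1-2De^{-\lambda s/16}$,*
$$\tfrac12(\Sigma+\lambda I)\preceq YY^\top+\lambda I\preceq2(\Sigma+\lambda I).$$

### 2.4 SPARSE RECOVERY

The large entries of a long vector can be read from a short linear sketch. We use CountSketch (Charikar et al., 2002) with bit testing (Cormode & Muthukrishnan, 2006).

**Lemma 2.2.** *For all $n$, $s$ and $\delta$, there is a random matrix $\Phi$ with $n$ columns, $\tilde O(s)$ rows and $\tilde O(1)$ nonzeros per column, together with a decoder running in time $\tilde O(s)$. Given $\Phi a$, the decoder outputs a vector $\hat a$ with at most $4s$ nonzeros. For each fixed $a\in\mathbb R^n$, with probability at least $1-\delta$,*
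$$\|a-\hat a\|_\infty\le\|a\|/\sqrt s\qquad\text{and}\qquad\|\hat a\|\le2\|a\|.$$

For completeness, Appendix A.1 proves both lemmas.

## 3 METHOD

Most of the work concerns the power sums
$$F(y)=\sum_{i=1}^n w_i\langle x_i,y\rangle^k,$$
where the $x_i$ and $y$ lie in the unit ball of $\mathbb R^d$. We normalize $\|w\|_1=1$ and put $\pi_i=|w_i|$. Section 3.4 reduces Gaussian sums to power sums of polylogarithmic degree.

We begin with the intuition. A rank-$s$ approximation of a kernel leaves a residual whose root mean square is about $s^{-1/2}$. Averaging the residual over $s$ samples gains another factor $s^{-1/2}$. The error is then $1/s$, which is the known rate.

We arrange for the remainder to be a product of *two* residuals, each of low rank. Their product has average magnitude at most about $1/s$, so $s$ well-chosen samples should give error $s^{-3/2}$. Uniform samples do not suffice, because the product may be concentrated on a few data points that depend on the query. The low rank of the residuals lets us find these points from sketches. We can therefore take $s\approx\epsilon^{-2/3}$, and the expensive steps are products with matrices shared by all queries.

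### 3.1 KERNEL DECOMPOSITION

The feature vector of $\langle x,y\rangle^k$ is $x^{\otimes k}$. Algorithm 1 builds it one factor at a time and compresses to dimension $s$ after each factor, as in a tensor train (Oseledets, 2011).

> **Algorithm 1: Compressed Features**
>
> **Input:** points $x_i$, distribution $\pi$, degree $k\ge1$, rank $s$.
>
> Set $\lambda=16\ln(40ksd)/s$ and $u_0(x)=(1,0,\dots,0)\in\mathbb R^s$. For $j=1,\dots,k$:
> 1. Define $z_j(x)=u_{j-1}(x)\otimes x\in\mathbb R^{sd}$.
> 2. Draw $s$ fresh indices $i\sim\pi$. Let $Y_j$ have the corresponding columns $z_j(x_i)/\sqrt s$.
> 3. Find $C_j$ with $C_jC_j^\top=(Y_j^\top Y_j+\lambda I)^{-1}$, and set $U_j=Y_jC_j$.
> 4. Define $u_j(x)=U_j^\top z_j(x)\in\mathbb R^s$.
>
> **return** $U_1,\dots,U_k$.

Let $Q_j=I-U_jU_j^\top$. Define the kernel retained at step $j$ and the residual discarded there:
$$L_j(x,y)=\langle u_j(x),u_j(y)\rangle,\qquad R_j(x,y)=z_j(x)^\top Q_j\,z_j(y).$$

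**Theorem 3.1.** *For all $x,y$, with $g=\langle x,y\rangle$,*
$$g^k=L_k+\sum_{j=1}^kR_jL_{k-j}+\sum_{\substack{j,l\ge1\\ j+l\le k}}R_jR_l\,g^{k-j-l}.\tag{2}$$
*With probability at least $19/20$, for every $j$ and every $y$ in the unit ball,*
$$\sum_i\pi_iR_j(x_i,y)^2\le2\lambda.\tag{3}$$

*Proof.* By definition, $L_0=1$ and $R_j=gL_{j-1}-L_j$. Telescoping gives
$$g^m=L_m+\sum_{j=1}^mR_j\,g^{m-j}\qquad(0\le m\le k).$$
Use this with $m=k$, and then again with $m=k-j$ inside the sum. The result is (2).

The Woodbury identity gives $Q_j=\lambda(Y_jY_j^\top+\lambda I)^{-1}$, so $0\prec Q_j\preceq I$ and $\|U_j\|\le1$. By induction, $u_j$ and $z_j$ map the unit ball into the unit ball.

Condition on the first $j-1$ steps and let $\Sigma_j=\sum_i\pi_iz_j(x_i)z_j(x_i)^\top$. By Lemma 2.1, $\Sigma_j\preceq2\lambda Q_j^{-1}$ except with probability $1/(20k)$. On this event, the left side of (3) is
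$$z_j(y)^\top Q_j\Sigma_jQ_jz_j(y)\le2\lambda\,z_j(y)^\top Q_jz_j(y)\le2\lambda.$$
A union bound over $j$ finishes the proof. ∎

### 3.2 PRODUCT ESTIMATION

The last part of (2) leads to sums $\sum_ia_ib_ic_i$. We will have linear sketches of $a$ and $b$, and we can evaluate individual entries of $c\in[-1,1]^n$.

We treat the largest terms explicitly and sample the others uniformly, as Mussmann et al. (2017) do for partition functions. We apply this split at every sampling rate, in the recursive form of Braverman & Ostrovsky (2013). Below, $a_S$ is $a$ with its entries outside $S$ set to zero.

> **Algorithm 2: Product Estimation**
>
> **Setup:** Given $s$ and $\delta$, let $H=\lceil\log_2(2n/\delta)\rceil$ and $S_0=\{1,\dots,n\}$. For $0\le h<H$:
> 1. Draw independent uniform signs $\xi_{h,i}$, and let $S_{h+1}=\{i\in S_h:\xi_{h,i}=-1\}$.
> 2. Draw an independent $\Phi_h$ from Lemma 2.2 with failure probability $\delta/(4H)$.
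>
> Define the linear sketch $\Psi a=(\Phi_ha_{S_h})_{h<H}$.
>
> **Input:** $\Psi a$, $\Psi b$, and access to the entries of $c$.
>
> For each $h$, decode $\hat a^h$ from $\Phi_ha_{S_h}$ and $\hat b^h$ from $\Phi_hb_{S_h}$.
>
> **return** $\hat E=\sum_{h<H}2^h\sum_{i\in S_h}\xi_{h,i}\,\hat a^h_i\,\hat b^h_i\,c_i$.

**Theorem 3.2.** *After setup, Algorithm 2 takes time $\tilde O(s)$ and reads at most $4sH$ entries of $c$. For fixed $a,b\in\mathbb R^n$ and $c\in[-1,1]^n$, there is an event $\mathcal G$ of probability at least $1-\delta$ such that*
$$\mathbb E\Big[\big|\hat E-\textstyle\sum_ia_ib_ic_i\big|\,\mathbf 1_{\mathcal G}\Big]\le\dfrac{3H\|a\|\|b\|}{\sqrt s}.$$

Appendix A.2 gives the proof. The decoded entries may be biased, because their errors are multiplied by signs that the decoder has not seen.

### 3.3 POWER SUMS

We now sum (2) against $w$. Precompute
$$t=\sum_iw_iu_k(x_i),\qquad T_j=\sum_iw_i\,Q_jz_j(x_i)\,u_{k-j}(x_i)^\top.$$
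The first two parts of (2) then contribute exactly
$$F_0(y)=\langle t,u_k(y)\rangle+\sum_{j=1}^kz_j(y)^\top T_j\,u_{k-j}(y).$$

For the third part, let $M_j$ be the $n\times sd$ matrix with rows $\sqrt{\pi_i}\,(Q_jz_j(x_i))^\top$. The vector $a_j(y)=M_jz_j(y)$ has entries $\sqrt{\pi_i}R_j(x_i,y)$. It is too long to form for each query. However, its sketch is $(\Psi M_j)z_j(y)$, and $\Psi M_j$ does not depend on the query.

> **Algorithm 3: Power Sums**
>
> **Input:** points $x_i$, weights $w$, degree $k\ge1$, accuracy $\epsilon$, and $N$ queries.
> 1. Set $\delta=1/(20k^2)$. Let $s$ be the least power of two with $120k^2H\lambda/\sqrt s\le\epsilon$.
> 2. Run Algorithm 1 and, independently, the setup of Algorithm 2.
> 3. Compute $t$, and $T_j$ and $\Psi M_j$ for all $j$.
> 4. For all queries together, compute $F_0(y)$ and the sketches $\Psi a_j(y)$.
> 5. For each query and each $j,l\ge1$ with $j+l\le k$, run Algorithm 2 on $\Psi a_j(y)$, $\Psi a_l(y)$ and $c_i=\operatorname{sign}(w_i)\langle x_i,y\rangle^{k-j-l}$. Call the result $\hat E_{jl}(y)$.
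>
> **return** $\hat F(y)=F_0(y)+\sum_{j,l}\hat E_{jl}(y)$ for each query.

**Theorem 3.3.** *Let $(\kappa,\tau)$ be admissible and $\epsilon\in(0,1)$. For each query, Algorithm 3 satisfies $|\hat F(y)-F(y)|\le\epsilon$ with probability at least $17/20$. Its total runtime is*
$$k^{O(1)}\cdot\tilde O\big(d\,(n+N+\epsilon^{-2\kappa/3})\,\epsilon^{-2\tau/3}\big).$$

Appendix A.3 gives the proof.

### 3.4 GAUSSIAN SUMS

Let $\varphi_k(p)=e^{-\|p\|^2/2}\|p\|^k/\sqrt{k!}$ and $\bar p=p/\|p\|$, with $\bar0=0$ and $0^0=1$. Expanding $e^{\langle p,q\rangle}$ gives
$$K(p,q)=\sum_{k\ge0}\varphi_k(p)\varphi_k(q)\langle\bar p,\bar q\rangle^k.\tag{4}$$

The series can be truncated at polylogarithmic degree when the points have polylogarithmic norm. To reach that case, we partition the points by a random grid in a low-dimensional projection. The projection only determines the partition, and all sums use the original coordinates.

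> **Algorithm 4: Gaussian Sums**
>
> **Input:** points $p_i$, weights with $\|w\|_1=1$, accuracy $\epsilon$, and $N$ queries.
> 1. Draw a Johnson–Lindenstrauss map $\Pi$ into dimension $D=O(\log(n+N))$.
> 2. Set $\rho=\sqrt{2\ln(3/\epsilon)}$, $\Delta=80D\rho$ and $r=2\Delta\sqrt D$.
> 3. Set $k_*=\lceil\log_2(3e^{r^2}/\epsilon)\rceil$ and $\epsilon'=\epsilon/(3(k_*+1))$.
> 4. Group the data and queries by the cell containing their image under $\Pi$, in a uniformly shifted grid of side $\Delta$. Translate each group so that one of its points is the origin.
> 5. In each group and for each $0\le k\le k_*$, estimate $\sum_iw_i\varphi_k(p_i)\langle\bar p_i,\bar q\rangle^k$ to within $\epsilon'$. The sum is over the data of the group, and $q$ ranges over its queries. Call the estimate $\hat F_k(q)$.
>
> **return** $\sum_{k\le k_*}\varphi_k(q)\hat F_k(q)$ for each query.

In step 5, degree zero is summed directly. For the other degrees, let $W$ be the $\ell_1$ norm of the weights $w_i\varphi_k(p_i)$ in the group. If $W\le\epsilon'$, the estimate is zero. Otherwise, we run Algorithm 3 on the normalized weights with accuracy $\epsilon'/W$, take the median of $O(\log k_*)$ runs, and multiply by $W$.

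**Theorem 3.4 (Main theorem).** *Let $(\kappa,\tau)$ be admissible and $\epsilon,\delta\in(0,1)$. For any data, weights and queries, take the median of $O(\log(2N/\delta))$ independent runs of Algorithm 4. With probability at least $1-\delta$, the result is within $\epsilon\|w\|_1$ of $f(q)$ at all $N$ queries. The total runtime is*
$$\tilde O\big(d\,(n+N+\epsilon^{-2\kappa/3})\,\epsilon^{-2\tau/3}\big).$$

Appendix A.4 gives the proof.

#### 3.4.1 Runtime

**Corollary 3.1.** *Gaussian kernel sums can always be computed in time $\tilde O(d(n+N)\epsilon^{-0.915})$. For every $\gamma>0$ there is a $C$ such that the time is $\tilde O(d(n+N)\epsilon^{-2/3-\gamma})$ whenever $n+N\ge\epsilon^{-C}$.*

*Proof.* If $n+N<\epsilon^{-2/3}$, direct evaluation meets the first bound. Otherwise, use the pair $(1,1.372)$. For the second bound, use $(\kappa,1+\gamma)$ and $C=2\kappa/3$. ∎

## 4 APPLICATIONS

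### 4.1 OTHER KERNELS

Many radial kernels are mixtures $\int e^{-t\|p-q\|^2}d\nu(t)$ for a probability measure $\nu$ on $(0,\infty)$. For the exponential and Matérn kernels, $\nu$ is an inverse gamma law. For the rational quadratic kernel, it is a gamma law.

**Theorem 4.1.** *Suppose that, for some $c>0$, the mass of $\nu$ outside $[1/B,B]$ is $O(B^{-c})$. Then the bounds of Theorem 3.4 hold for the mixture kernel, given $\tilde O(1)$ precomputed numbers that depend only on $\nu$ and $\epsilon$.*

Appendix A.5 gives the proof. All the examples above satisfy the condition.

### 4.2 MATRIX–VECTOR PRODUCTS

**Theorem 4.2.** *Let $K_{ji}=K(p_i,q_j)$ be any $n\times n$ Gaussian kernel matrix, let $w\in\mathbb R^n$, and let $\eta,\delta\in(0,1)$. In time $\tilde O(d(n/\eta)^{28/15})$ we can compute $v$ such that $\|v-Kw\|\le\eta\|w\|$ with probability at least $1-\delta$.*

*Proof.* Apply Theorem 3.4 with $\epsilon=\eta/n$ and the pair $(1.5,1.3)$. The runtime exponent is $1+13/15$, and
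$$\|v-Kw\|\le\sqrt n\,\epsilon\|w\|_1\le n\epsilon\|w\|=\eta\|w\|.\qquad∎$$

Indyk et al. (2025) obtain the same guarantee in time $\tilde O(dn^{1.89}/\eta^2)$ under their sparsity assumption. Since $28/15<1.87$, Theorem 4.2 removes the assumption and also lowers both exponents.

### 4.3 LEARNING

Kernel ridge regression and Gaussian process regression require solving $(K+\sigma I)\alpha=b$, where $K_{ij}=K(p_i,p_j)$. For a Gaussian process, $\sigma$ is the noise variance and does not grow with $n$. The effective dimension $\operatorname{tr}K(K+\sigma I)^{-1}$ can then be of order $n$, so low-rank approximation alone gives no savings. We write $\|x\|_A=\sqrt{x^\top Ax}$.

**Theorem 4.3.** *Fix $\sigma>0$ and $\eta\in(0,1)$. For any $p_1,\dots,p_n\in\mathbb R^d$ and $b\in\mathbb R^n$, let $A=K+\sigma I$ and $\alpha=A^{-1}b$. In time $\tilde O(dn^{1.96})$ we can compute $\hat\alpha$ such that, with probability at least $1-1/n$,*
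$$\|\hat\alpha-\alpha\|_A\le\eta\|\alpha\|_A.$$

Appendix A.6 gives the proof. A Nyström preconditioner reduces the number of iterations to a small power of $n$, and each iteration calls Theorem 4.2 with constant accuracy.

## 5 RELATED WORK

Our result can be compared first with methods for density estimation. Random Fourier features (Rahimi & Recht, 2007) use about $1/\epsilon^2$ features. Recent work improves the joint dependence on $d$ and $\epsilon$ (Wagner, 2026), reaching query time $\tilde O(d+\epsilon^{-2})$ (Mahabadi et al., 2026). Hashing methods give relative error at small densities, again with a factor $1/\epsilon^2$ (Charikar & Siminelakis, 2017; Charikar et al., 2020). The $1/\epsilon$ rate is attained by Phillips & Tai (2020) for additive error and by Charikar et al. (2024) for relative error with smooth kernels. These methods answer one query at a time, which ours does not. Coreset lower bounds do not apply to us because we do not evaluate the kernel on one fixed subset.

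The second comparison is with kernel linear algebra. Polynomial approximation gives almost linear time in logarithmic dimension when the diameter is small (Aggarwal & Alman, 2022). Sampling and sketching are fast when the effective dimension is small (Musco & Musco, 2017; Ahle et al., 2020). At sufficiently high accuracy, nearly quadratic time is necessary under the Strong Exponential Time Hypothesis (Backurs et al., 2017; Aggarwal & Alman, 2022). Theorem 3.4 shows that accuracy $1/n$ is still on the subquadratic side.

Several of our ingredients have earlier forms. The first two parts of (2) have the form of the tangent-space projection for tensor trains (Lubich et al., 2015). Nüsken & Ziegler (2004) use fast matrix multiplication to evaluate a polynomial at many points. Pagh (2013) and Valiant (2015) find large entries of a matrix product from randomly signed aggregates. What we add is the second expansion in (2). It leaves only terms with two small, sketchable factors, on every data set.

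There is a reason to expect fast matrix multiplication here. In the light bulb problem, we are given two sets of $n$ random vectors in $\{\pm d^{-1/2}\}^d$ and must find one planted pair with constant positive correlation. Take $d=n^\gamma$ for a small $\gamma$, and an even $k>2/\gamma$. With high probability, $(e^{\langle x,y\rangle}-1)^k$ is $\Omega(1)$ on the planted pair and $o(1/n)$ on all others. On the sphere, this function is a linear combination of a constant and $k$ Gaussian kernels, so kernel sums with $\epsilon=\Theta(1/n)$ find the pair. Any method with exponent below one in $1/\epsilon$, and polynomial dependence on $d$, therefore solves this problem with a subquadratic exponent independent of the correlation. Valiant (2015) first achieved that, using fast matrix multiplication.

## 6 CONCLUSION

We have shown that the amortized cost of a Gaussian kernel sum grows polynomially more slowly than $1/\epsilon$, with nearly linear dependence on the dimension. This gives subquadratic algorithms for approximate kernel matrix–vector products and kernel ridge regression on arbitrary data.

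The results are asymptotic. They rely on fast matrix multiplication and have large logarithmic factors, and we make no claim of practical speed. We have not shown that $2/3$ is the best exponent, and we leave open whether a single unbatched query can be answered below the $1/\epsilon$ rate.

## APPENDIX

### A.1 BACKGROUND LEMMAS

**Proof of Lemma 2.1.** Both $\Sigma$ and $YY^\top$ lie between $0$ and $I$, so the claim always holds if $\lambda\ge1$. Suppose $\lambda<1$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Let $X_i$ be independent positive semidefinite $D\times D$ matrices with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i=I$. Then $\frac12I\preceq\sum_iX_i\preceq2I$ except with probability $2De^{-1/(8L)}$.

For the samples $z_1,\dots,z_s$, take
$$X_i=\tfrac1s(\Sigma+\lambda I)^{-1/2}(z_iz_i^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}.$$
Their expectations sum to $I$, and $\|X_i\|\le(1/\lambda+1)/s\le2/(\lambda s)$. The lemma follows. ∎

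**Proof of Lemma 2.2.** Assume $a\ne0$ and let $\theta=\|a\|/\sqrt s$. Encode the indices with $\ell=\lceil\log_2(n+1)\rceil$ bits.

In one repetition, independently give each index a random sign and one of $B=160s(2\ell+1)$ random buckets. Each bucket has $2\ell+1$ counters. One holds the signed sum of its entries. The others hold the signed sum restricted to indices with a given value at a given bit position.

Fix $i$. In each counter of its bucket, the contribution of the other indices has mean zero and variance at most $\|a\|^2/B$. By Chebyshev's inequality and a union bound, all these contributions have magnitude at most $\theta/4$ with probability at least $9/10$. In that case, the first counter times the sign of $i$ is within $\theta/4$ of $a_i$. If also $|a_i|>\theta/2$, choosing the counter of larger magnitude at each bit position spells out $i$.

Use $O(\log(2n/\delta))$ repetitions. With probability at least $1-\delta$, for every $i$, a majority of them succeed. The decoder reads one candidate from each bucket and discards invalid indices and duplicates. It estimates each candidate by the median over repetitions and keeps the $4s$ estimates of largest magnitude.

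Every estimate has error at most $\theta/4$. An index with $|a_i|>\theta$ is a candidate whose estimate has magnitude above $3\theta/4$. Any candidate with such an estimate has true magnitude above $\theta/2$, and fewer than $4s$ indices do. So every index with $|a_i|>\theta$ is kept, which gives $\|a-\hat a\|_\infty\le\theta$. Finally, $\|\hat a\|\le\|a\|+\sqrt{4s}\,\theta/4\le2\|a\|$. ∎

### A.2 PRODUCT ESTIMATION

**Proof of Theorem 3.2.** The cost follows from Lemma 2.2, since each decoded vector has at most $4s$ nonzeros.

Let $\mathcal G_h$ be the event that both decodings at level $h$ succeed. It is determined by $S_h$ and $\Phi_h$. Let $\mathcal G$ be the event that every $\mathcal G_h$ holds and $S_H=\emptyset$. Its complement has probability at most $2H\cdot\delta/(4H)+n2^{-H}\le\delta$.

Put $E_h=\sum_{i\in S_h}a_ib_ic_i$. Then $\sum_{i\in S_h}\xi_{h,i}a_ib_ic_i=E_h-2E_{h+1}$. Multiply by $2^h$ and sum over $h$. When $S_H=\emptyset$, this gives
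$$E_0-\hat E=\sum_{h<H}2^hZ_h,\qquad Z_h=\sum_{i\in S_h}\xi_{h,i}\,c_i\,(a_ib_i-\hat a^h_i\hat b^h_i).$$

Write $\circ$ for the entrywise product. On $\mathcal G_h$,
$$\begin{aligned}
\|a_{S_h}\circ b_{S_h}-\hat a^h\circ\hat b^h\|
&\le\|a_{S_h}-\hat a^h\|_\infty\|b_{S_h}\|+\|\hat a^h\|\,\|b_{S_h}-\hat b^h\|_\infty\\
&\le3\|a_{S_h}\|\|b_{S_h}\|/\sqrt s.
\end{aligned}$$

The signs $\xi_{h,\cdot}$ are independent of $(S_h,\Phi_h)$. Bounding the conditional first moment of $Z_h$ by the square root of its second moment gives
$$\mathbb E\big[|Z_h|\mathbf 1_{\mathcal G_h}\big]\le\frac3{\sqrt s}\,\mathbb E\big[\|a_{S_h}\|\|b_{S_h}\|\big]\le\frac3{\sqrt s}\,2^{-h}\|a\|\|b\|.$$
The last step uses Cauchy–Schwarz and $\mathbb E\|a_{S_h}\|^2=2^{-h}\|a\|^2$. Multiplying by $2^h$ and summing over $h$ proves the theorem. ∎

### A.3 POWER SUMS

**Proof of Theorem 3.3.**

*Accuracy.* Condition on an outcome of Algorithm 1 that satisfies (3), and fix a query $y$. Then $\|a_j(y)\|^2\le2\lambda$ for all $j$. The sum estimated by $\hat E_{jl}(y)$ is
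$$\sum_iw_iR_j(x_i,y)R_l(x_i,y)\langle x_i,y\rangle^{k-j-l}.$$
By (2), $\hat F(y)-F(y)$ is the sum of the errors of these estimates.

There are at most $k^2$ pairs $(j,l)$. The intersection $\mathcal G$ of their events from Theorem 3.2 therefore has probability at least $19/20$, and
$$\mathbb E\big[|\hat F(y)-F(y)|\mathbf 1_{\mathcal G}\big]\le6k^2H\lambda/\sqrt s\le\epsilon/20.$$
By Markov's inequality, and counting the failure of (3), the total failure probability is at most $3/20$.

*Runtime.* Since $\lambda=\tilde O(1/s)$, we have $s=\tilde O((k^2/\epsilon)^{2/3})$.

To find $C_j$, split $G=Y_j^\top Y_j+\lambda I$ into four blocks. Recursively find $C'$ with $C'C'^\top=G_{11}^{-1}$, and then $C''$ with $C''C''^\top=(G_{22}-G_{21}G_{11}^{-1}G_{12})^{-1}$. The matrix
$$C_j=\begin{pmatrix}C'&-G_{11}^{-1}G_{12}C''\\0&C''\end{pmatrix}$$
satisfies $C_j^\top GC_j=I$, so $C_jC_j^\top=G^{-1}$. The recursion costs $O(s^{\kappa+\tau})$.

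For each $j$, split the dimension $sd$ into $d$ blocks of size $s$. Each of the following then takes $\tilde O(d)$ products with dimensions $s,s,m$, where $m\le\max(s,n+N)$:

- forming $Y_j^\top Y_j$ and $U_j$;
- computing $u_j$ and $Q_jz_j=z_j-U_ju_j$ at all points, without forming $Q_j$;
- forming $T_j$, and computing $T_ju_{k-j}(y)$ for all queries;
- applying $\Psi M_j$ to $z_j(y)$ for all queries.

Forming $\Psi M_j$ costs $\tilde O(nsd)$, because $\Psi$ has $\tilde O(1)$ nonzeros per column. All remaining work, including decoding and evaluating entries of $c$, costs $k^{O(1)}\tilde O(sd)$ per point. By (1) and $\tau\ge1$, the total is $k^{O(1)}\tilde O(d(n+N+s^\kappa)s^\tau)$. Substituting $s$ gives the claim. ∎

### A.4 GAUSSIAN SUMS

**Proof of Theorem 3.4.** By scaling, assume $\|w\|_1=1$. Fix a query $q$ and consider one run.

*Partition.* For a suitable $D=O(\log(n+N))$, a scaled Gaussian matrix $\Pi$ preserves all distances among the $n+N$ points within a factor of two, with probability at least $19/20$ (Johnson & Lindenstrauss, 1984). Also, the cube $\Pi q+[-2\rho,2\rho]^D$ lies in a single grid cell except with probability $4\rho D/\Delta=1/20$.

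Suppose both events hold. Every data point within distance $\rho$ of $q$ is then in the group of $q$. The other groups contribute at most $e^{-\rho^2/2}=\epsilon/3$ in absolute value. Points in one group are at distance at most $2\Delta\sqrt D=r$, so their norms are at most $r$ after translation.

*Truncation.* The numbers $\varphi_k(p)^2$ are the probabilities of a Poisson variable $X$ with mean $\|p\|^2$. Hence $\varphi_k\le1$, and
$$\sum_{k>k_*}\varphi_k(p)^2\le2^{-k_*}\,\mathbb E\,2^X\le2^{-k_*}e^{r^2}\le\epsilon/3.$$
The same holds for $q$. By Cauchy–Schwarz, truncating (4) changes each kernel value, and thus the weighted sum, by at most $\epsilon/3$.

*Estimation.* By Theorem 3.3 and the median, each $\hat F_k(q)$ is within $\epsilon'$ of its target except with probability $1/(20(k_*+1))$. When all succeed, they add error at most $(k_*+1)\epsilon'=\epsilon/3$.

One run therefore has error at most $\epsilon$ with probability at least $17/20$. The outer median reduces the failure probability to $\delta/N$, and a union bound covers all queries.

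*Runtime.* Projection and grouping cost $\tilde O(d(n+N))$. We have $k_*=O(D^3\ln(3/\epsilon))=\tilde O(1)$, so $1/\epsilon'=\tilde O(1/\epsilon)$.

Let group $c$ contain $m_c$ data and query points, and let its data have total absolute weight $W_c\le1$. Every call to Algorithm 3 in this group has accuracy parameter at least $\epsilon'/W_c$. By Theorem 3.3, the group costs
$$\tilde O\Big(d\,m_c\,\epsilon^{-2\tau/3}+d\,(W_c/\epsilon)^{2(\kappa+\tau)/3}\Big).$$
We have $\sum_cm_c=n+N$, $\sum_cW_c=1$ and $2(\kappa+\tau)/3\ge1$. Summing over the groups gives the stated bound. ∎

### A.5 OTHER KERNELS

**Proof of Theorem 4.1.** Restricting $\nu$ to $[1/B,B]$, for a suitable $B$ polynomial in $1/\epsilon$, changes the kernel by at most $\epsilon/4$. Cover this range by $O(\log B)$ intervals $[a,2a]$.

On each interval, interpolate $t\mapsto e^{-tx}$ at $m$ Chebyshev nodes. For every $x\ge0$, the interpolation error is at most
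$$2(a/4)^m\,x^me^{-ax}/m!\le2\cdot4^{-m}.$$
This is at most $\epsilon/4$ for some $m=O(\log(2/\epsilon))$.

Integrating the interpolants against $\nu$ approximates the kernel uniformly, to within $\epsilon/2$, by a linear combination of $O(m\log B)$ Gaussian kernels. The absolute values of the coefficients sum to at most the Lebesgue constant $\Lambda=O(\log(m+1))$. Apply Theorem 3.4 to each Gaussian with accuracy $\epsilon/(2\Lambda)$, dividing the failure probability among them. ∎

### A.6 LEARNING

**Proof of Theorem 4.3.** Set
$$m=\lceil n^{0.825}\rceil,\qquad\lambda=16\ln(8n^2)/m,\qquad\theta=2n\lambda.$$
We may assume that $b\ne0$ and that $n$ is large enough that $\theta\ge\max(1,\sigma)$.

#### A.6.1 Preconditioner

We use a two-level construction of the kind in Rudi et al. (2017) and Dereziński et al. (2025).

Sample $m$ uniform indices. Let $C$ be the corresponding $n\times m$ column submatrix of $K$, and let $K_0$ be the corresponding $m\times m$ kernel matrix. Put $\tilde K=C(K_0+m\lambda I)^{-1}C^\top$.

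For the analysis, apply Lemma 2.1 to a uniformly random column of $Z=K^{1/2}$. These columns are unit vectors. With $Q=\lambda(YY^\top+\lambda I)^{-1}$, we have $K-\tilde K=Z^\top QZ$. The lemma gives $ZZ^\top\preceq2n\lambda Q^{-1}$, so $\|Q^{1/2}Z\|^2\le\theta$. Except with probability $1/(4n)$, therefore,
$$\tilde K\preceq K\preceq\tilde K+\theta I.\tag{5}$$

Compute $G$ with $GG^\top=\theta^{-1}(K_0+m\lambda I)^{-1}$, and let $\Xi=CG$. Then $\Xi\Xi^\top=\tilde K/\theta$. We apply $\Xi$ and its transpose in time $O(nm)$ without forming them.

Let $S=I+\Xi^\top\Xi$. The rows of $\sqrt\theta\,\Xi$ lie in the unit ball and have second moment $2\lambda\Xi^\top\Xi$. Sample $m$ of them to form $Y'$, and apply Lemma 2.1 with parameter $2\lambda$. Except with probability $1/(4n)$, the matrix $P=I+Y'Y'^\top/(2\lambda)$ satisfies $\frac12S\preceq P\preceq2S$.

The eigenvalues of $\frac12P^{-1}S$ then lie in $[\frac14,1]$. Choose $\ell=O(\log n)$ with $(3/4)^\ell\le1/(n+1)$, and define the symmetric matrices
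$$S'=\tfrac12\sum_{i=0}^{\ell-1}\big(I-\tfrac12P^{-1}S\big)^iP^{-1},\qquad V=I-\Xi S'\Xi^\top.$$
Summing the geometric series gives $\frac n{n+1}S^{-1}\preceq S'\preceq S^{-1}$. By the Woodbury identity and $\|I+\Xi\Xi^\top\|\le n+1$,
$$(I+\Xi\Xi^\top)^{-1}\preceq V\preceq2(I+\Xi\Xi^\top)^{-1},\qquad V\preceq I.$$

Let $M=\sigma V^{-1}$ and $\chi=2(1+\theta/\sigma)\ge4$. Combining these inequalities with (5),
$$\sigma I\preceq M\preceq A\preceq\chi M.\tag{6}$$
Setup costs $\tilde O(dnm+m^{2.372})$, and applying $M^{-1}$ costs $\tilde O(nm)$.

#### A.6.2 Iteration

Let $\beta=(\sqrt\chi-1)/(\sqrt\chi+1)$, $h=(1-\beta)^2$ and $\zeta=\eta/26$. Starting from $x_{-1}=x_0=0$, run the heavy-ball iteration (Polyak, 1964):
$$x_{j+1}=x_j-hM^{-1}(Ax_j+e_j-b)+\beta^2(x_j-x_{j-1}).$$
Here $e_j$ is the error made when $Kx_j$ is computed by Theorem 4.2. We use fresh randomness in each call, with accuracy and confidence chosen so that $\|e_j\|\le\zeta\sigma\|x_j\|$ in all iterations, except with probability $1/(2n)$.

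For the analysis, scale so that $\|\alpha\|_M=1$. Put
$$v_j=M^{1/2}(x_j-\alpha),\qquad f_j=M^{-1/2}e_j,\qquad B=M^{-1/2}AM^{-1/2}.$$
By (6), $I\preceq B\preceq\chi I$ and $\|f_j\|\le\zeta\|x_j\|_M\le\zeta(1+\|v_j\|)$. The iteration becomes
$$v_{j+1}=2\beta Xv_j-\beta^2v_{j-1}-hf_j,\qquad X=\frac{(1+\beta^2)I-hB}{2\beta}.\tag{7}$$
Since $h\chi=(1+\beta)^2$, the spectrum of $X$ lies in $[-1,1]$.

Let $\mathcal U_j$ be the Chebyshev polynomial of the second kind evaluated at $X$, with $\mathcal U_{-1}=0$. Then $\|\mathcal U_j\|\le j+1$, and (7) has the solution
$$v_j=\beta^j(\mathcal U_j-\beta\,\mathcal U_{j-1})v_0-h\sum_{i=0}^{j-1}\beta^i\,\mathcal U_i\,f_{j-1-i}.$$
Consequently,
$$\|v_j\|\le(2j+1)\beta^j+h\zeta\sum_{i=0}^{j-1}(i+1)\beta^i\big(1+\|v_{j-1-i}\|\big).\tag{8}$$

Let $c=\sqrt\beta>1/2$ and $\Gamma=2/(1-c)$. We have
$$(2j+1)\beta^j\le\Gamma c^j,\qquad h\sum_{i\ge0}(i+1)\beta^i=1,\qquad h\sum_{i\ge0}(i+1)\beta^ic^{-1-i}=\frac{(1+c)^2}{c}\le8.$$
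We claim that $\|v_j\|\le2\Gamma c^j+2\zeta$. If this holds for all smaller indices, then (8) is at most
$$\Gamma c^j+\zeta(1+2\zeta)+16\zeta\Gamma c^j.$$
Since $\zeta\le1/16$, the claim follows by induction. Hence there is a $J=\tilde O(\sqrt\chi)$ such that $\|v_j\|\le3\zeta$ and $\|f_j\|\le2\zeta$ for all $j\ge J$.

#### A.6.3 Averaging

It remains to pass from the norm of $M$ to the norm of $A$. Let $W=\lceil1/(1-\beta)\rceil$. Define the triangular weights
$$\mu_j=\max(0,\,W-|j-J-W|)/W^2,$$
which sum to one, and output $\hat\alpha=\sum_j\mu_jx_j$.

Rewrite (7) as
$$hBv_j=-(v_{j+1}-2v_j+v_{j-1})-(1-\beta^2)(v_j-v_{j-1})-hf_j.$$
The second differences of $\mu$ have absolute sum $4/W^2\le4h$. Its first differences have absolute sum $2/W$, and $2(1-\beta^2)/W\le4h$. Let $\bar v=\sum_j\mu_jv_j$. Summation by parts involves only $v_J,\dots,v_{J+2W}$ and gives
$$\|B\bar v\|\le8\cdot3\zeta+2\zeta=\eta.$$
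Because $B\succeq I$ and $M\preceq A$,
$$\|\hat\alpha-\alpha\|_A=\|B^{1/2}\bar v\|\le\|B\bar v\|\le\eta\|\alpha\|_M\le\eta\|\alpha\|_A.$$

There are $J+2W=\tilde O(\sqrt{n/m})=\tilde O(n^{0.0875})$ iterations, each costing $\tilde O(dn^{28/15}+nm)$. Including setup, the runtime is
$$\tilde O\big(dn^{28/15+0.0875}+n^{0.825\cdot2.372}\big)=\tilde O(dn^{1.96}).$$
The failure probabilities sum to at most $1/n$. ∎
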